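# Ticketed Unlearning Beyond Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *ticketed learning–unlearning* scheme, each training example receives a short ticket, and the tickets of the deleted examples must suffice to reproduce the result of retraining. Ghazi et al. (2023), who introduced the model, asked for a characterization of the concept classes that admit short tickets. Counting gives a natural candidate: the answers to all requests of a coalition of users must be compressible to a few bits per member. The known polynomial lower bounds for tickets all violate this condition.

We show that the condition is exponentially far from sufficient. We give an explicit class on $N$ points for which every coalition can be served with $O(\log N)$ bits per member, yet every ticketed scheme needs $\Omega(N^{1/16})$ bits. This holds for every empirical risk minimizer, and even for approximate unlearning.

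The proof rests on a hybrid argument for entropy, which also applies to linear separators. Suppose that $n$ points and halfspaces in $\mathbb R^d$ must be labeled so that two labels determine a prediction. Counting demands only $O(d\log n)$ bits per label. We show that $(\log n)^{\Omega(\log d/\log\log d)}$ bits are necessary when $n\ge 2^d$. In particular, no fixed power of $\log n$ bounds the adjacency labels of all semialgebraic graph families.

## 1 Introduction

Machine unlearning asks a learner to remove the effect of training examples whose owners have withdrawn them. Retraining achieves this, but requires keeping the dataset. Ghazi et al. (2023) proposed to distribute the storage. The learner keeps a short string and gives each user a short *ticket*, which the user hands back on leaving. They designed such schemes for thresholds, parities, intersection-closed classes and point functions. The first open problem they listed was to characterize the classes for which polylogarithmic space suffices.

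There is a simple necessary condition. Fix a coalition $U$ of users. The central string and the tickets of $U$ determine the answer to every request $I\subseteq U$. So a scheme with $C$-bit tickets compresses the table of these $2^{|U|}$ answers to $C(|U|+1)$ bits. To prove a lower bound, one finds a small coalition that can produce many different tables. The polynomial ticket lower bounds of Cherapanamjeri et al. (2025) are proved in this way.

The condition resembles that of Hall's theorem: no set of users needs more information than it can hold. If it were sufficient up to polynomial factors, the design of tickets would reduce to counting. This paper studies the question:

<p align="center"><i>Is counting the only obstruction to short tickets?</i></p>

### 1.1 Our Contributions

In Section 2 we formalize the condition through *pooled* schemes, in which the learner is told the coalition in advance and writes one message for all of it. Our first result answers the question negatively, in the realizable setting of Ghazi et al.

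**Theorem 1.** *For infinitely many $N$ there is an explicit class $\mathcal H$ on a domain of size $N$, with $\log|\mathcal H|=O(\log N)$, such that:*

*(a) $\mathcal H$ has a pooled scheme with $O(\log N)$ bits per user, valid for all realizable datasets.*

*(b) Every ticketed scheme for $\mathcal H$ has space complexity $\Omega(N^{1/16})$ on datasets of at most $N$ examples. This holds even for $\delta$-approximate schemes, for any fixed $\delta<1/4$.*

Thus a parameter whose necessity is proved by counting cannot characterize ticketed unlearning. Any such parameter is polylogarithmic on this class.

The tool behind part (b) is a *hybrid lemma*, proved in Section 3. Rather than examining one coalition, it follows one user through a sequence of coalitions, each of which forces new information into that user's ticket. We apply it in Section 4.

In Section 5 we apply the same lemma to the two-party analogue of tickets, namely adjacency labels. Here points and halfspaces receive labels, and the labels of a point $x$ and a halfspace $h$ must determine $h(x)$. All predictions among $n$ such objects in $\mathbb R^d$ can be described with $O(d\log n)$ bits per object (Warren, 1968; Alon, Frankl and Rödl, 1985). We show that this description cannot be distributed, even with polynomial overhead.

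**Theorem 2.** *Let $k\ge4$, $d\ge(2k)^{3k}$ and $\log n\ge(2k)^{32k}$. Every labeling scheme for $n$ points and halfspaces in $\mathbb R^d$ uses labels of at least $\frac14(\log n)^{k/4}$ bits.*

So for every constant $c$ there is a fixed dimension in which $(\log n)^c$ bits do not suffice. For large $d$ and $n\ge2^d$, the largest $k$ with $(2k)^{32k}\le d$ gives the bound $(\log n)^{\Omega(\log d/\log\log d)}$. In particular, there is no scheme with $\mathrm{poly}(d,\log n)$-bit labels.

### 1.2 Other Related Work

Exact unlearning goes back to Cao and Yang (2015). For tickets, Ghazi et al. (2023) proved a superconstant lower bound using Sperner families. Cherapanamjeri et al. (2025) studied realizability testing. They bounded ticket size from above by the star number, and proved polynomial lower bounds by confining all requests to a small set of users. Recent work on the information needed in other models of deletion includes Radić, Singhal and Sanyal (2026) and Jayraj, Sahoo and Mittal (2026).

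For graphs, Kannan, Naor and Rudich (1992) asked whether counting determines label size. Hatami and Hatami (2022) refuted the resulting Implicit Graph Conjecture; see also Bonnet et al. (2024). Their counterexample is the hereditary closure of exponentially many independent random graphs. That argument does not apply to a concept class given by a polynomial-size table, or to a prescribed geometric family. Alon (2022) highlights the case of semialgebraic families, of which point–halfspace graphs are the basic example. Cardinal and Sharir (2026) give labels of $O(n^{1-2/(d+1)+\varepsilon})$ bits for such families.

We borrow several ideas.

- Accumulating information along a path is familiar from lower bounds of order about $\log^2 n$ for routing and distance labels in trees (Fraigniaud and Gavoille, 2002; Gavoille et al., 2004).
- Our use of nearly disjoint sets of coordinates follows Nisan and Wigderson (1994), in the information-theoretic spirit of Trevisan (2001).
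- The symmetry step in Section 4.3 is related to the random-permutation argument of Ghazi et al. for point functions.
- Lemma 7 is a classical fact about splines (Schoenberg and Whitney, 1953). We use it much as Cohen, Haeupler and Schulman (2018) use a zero-counting lemma to build tree codes.

## 2 Ticketed, Pooled and Labeling Schemes

Let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$. We identify a hypothesis with the set on which it equals $1$. A dataset $S$ is a sequence of $n$ labeled examples. It is *realizable* if some $h\in\mathcal H$ is consistent with it. For $I\subseteq[n]$, let $S_I$ be the subsequence indexed by $I$. Logarithms are to base $2$. We write $H(\cdot)$ for entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\eta$ for the binary entropy function.

**Ticketed schemes** (Ghazi et al., 2023). A ticketed learning–unlearning (TiLU) scheme has two algorithms.

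- On a realizable $S$, $\mathsf{Learn}$ returns a consistent $h\in\mathcal H$, a string $\mathsf{aux}$, and tickets $t_1,\dots,t_n$.
- For every $I\subseteq[n]$, $\mathsf{Unlearn}(S_I,\mathsf{aux},(t_i)_{i\in I})$ returns the hypothesis output by $\mathsf{Learn}(S\setminus S_I)$.

The scheme has *space complexity* $C$ if $\mathsf{aux}$ and each ticket are $C$-bit strings. It is *space-efficient* if $C=\mathrm{poly}(\log n,\log|\mathcal X|,\log|\mathcal H|)$.

In a *$\delta$-approximate* scheme, both algorithms may be randomized. The output of $\mathsf{Learn}$ is still always consistent. For every $S$ and $I$, the unlearned and retrained hypotheses need only be within total variation distance $\delta$.

**Pooled schemes.** A pooled scheme with $P$ bits per user consists of a decoder and a learner $f$ that maps each realizable dataset to a consistent hypothesis. For every realizable $S$ and every $U\subseteq[n]$, there must be a message of $P(|U|+1)$ bits with the following property. For every $I\subseteq U$, the decoder computes $f(S\setminus S_I)$ from the message, $S_U$ and $S_I$.

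A TiLU scheme gives a pooled scheme with $P=C$, by concatenating $\mathsf{aux}$ with the tickets of $U$. Moreover, $f$ admits $P$ bits per user exactly when, for each fixed $S_U$, varying the other examples produces at most $2^{P(|U|+1)}$ tables of answers. So pooled schemes capture the counting argument.

**Labeling schemes.** A $b$-bit labeling scheme for $n$ points and halfspaces in $\mathbb R^d$ is a function $\mathsf{Dec}:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$. Every collection of at most $n$ such objects must admit labels $t(\cdot)$ with $\mathsf{Dec}(t(x),t(h))=h(x)$ for all of its points $x$ and halfspaces $h$. The labels may depend on the entire collection.

None of our lower bounds restricts running time.

## 3 A Hybrid Lemma

Consider a set $\Omega$ of users and $m$ steps. At step $s$, user $u$ is joined by a helper $a_s(u)$. The tickets of $u$ and of its first $s$ helpers must reveal a bit $Y_s(u)$.

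Suppose that at step $s$ the users can be split into groups with independent bits, where each group has had few helpers so far. Those helpers cannot hold the group's bits, so a typical user must contribute its own. The groups may change from step to step. This is what allows the argument to exceed the counting bound.

**Lemma 3.** *Let $\Omega$ be a finite set. For $s\in[m]$, let $a_s$ be a map defined on $\Omega$, and let $\Pi_s$ be a partition of $\Omega$. Let $Y_s(u)$ be random bits. Let $T(u)$ and $T_s(a)$ be finite random variables, each of entropy at most $b$, with an arbitrary joint distribution with these bits. Assume:*

1. *For all $r\le s$ and $\Sigma\in\Pi_s$, we have $|a_r(\Sigma)|\le|\Sigma|/m^2$.*
2. *For all $s$ and $\Sigma\in\Pi_s$, the vector $(Y_s(u))_{u\in\Sigma}$ is uniform and is independent of $Y_{<s}:=(Y_r(u))_{r<s,\,u\in\Omega}$.*
3. *Each $Y_s(u)$ can be guessed from $T(u),T_1(a_1(u)),\dots,T_s(a_s(u))$ and private coins. The error probability, averaged over $u$ and $s$, is at most $\varepsilon\le1/2$.*

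*Then $b\ge(1-\eta(\varepsilon))\,m/2$.*

*Proof.* Define the past of $u$ at step $s$ as
$$P_s(u)=\big((T_r(a_r(u)))_{r\le s},\ (Y_r(u))_{r<s}\big).$$
Apply the chain rule to the information between $T(u)$ and the sequence $T_1(a_1(u)),Y_1(u),T_2(a_2(u)),Y_2(u),\dots$, and keep only the terms of the bits. This gives
$$b\ \ge\ \sum_{s=1}^m I\big(T(u);Y_s(u)\mid P_s(u)\big)=\sum_{s=1}^m\Big[H(Y_s(u)\mid P_s(u))-H(Y_s(u)\mid P_s(u),T(u))\Big].\tag{1}$$
By Fano's inequality and the concavity of $\eta$, the subtracted term averages to at most $\eta(\varepsilon)$ over $u$ and $s$.

For the other term, fix $s$ and $\Sigma\in\Pi_s$. Let $Z$ consist of all $T_r(a)$ with $r\le s$ and $a\in a_r(\Sigma)$. By assumption 1, $H(Z)\le b|\Sigma|/m$. For $u\in\Sigma$, the past $P_s(u)$ is a function of $(Z,Y_{<s})$. Subadditivity and assumption 2 give
$$\sum_{u\in\Sigma}H(Y_s(u)\mid P_s(u))\ \ge\ H\big((Y_s(u))_{u\in\Sigma}\mid Z,Y_{<s}\big)\ \ge\ |\Sigma|-H(Z)\ \ge\ |\Sigma|\Big(1-\frac bm\Big).$$
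Averaging (1) over $u$ now yields $b\ge m(1-b/m-\eta(\varepsilon))$, which is the claim. ∎

## 4 Separating Pooled and Ticketed Schemes

In this section we prove Theorem 1. Our starting point is the minimum-value primitive of Ghazi et al., which finds the first surviving element of a list by giving each element its successor.

We consider many lists that share their elements, with one user owning each list. A coalition needs only one number for each owner it contains: the first position in that owner's list held by someone outside the coalition. Tickets, however, must serve all coalitions at once, and an element now has many successors.

### 4.1 The Concept Class

Let $\ell$ be a positive multiple of $8$, and let $m=2^{\ell/8}$. Greedily choose $c_1,\dots,c_m\in\{0,1\}^\ell$ at pairwise Hamming distance at least $\ell/4$. This is possible because a ball of radius $\ell/4$ has at most $2^{\eta(1/4)\ell}<2^{7\ell/8}$ points. Put
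$$J_s=\{(i,c_s(i)):i\in[\ell]\}\subseteq[\ell]\times\{0,1\},\qquad \Omega=\{0,1\}^{[\ell]\times\{0,1\}}.$$
Then $|J_s|=\ell$, and $|J_r\cap J_s|\le3\ell/4$ for $r\ne s$.

The domain has two identical *sides*, left and right. Each side contains:

- a *seed* for every $u\in\Omega$;
- a *selector* for every $s\in[m]$;
- a *cell* $(s,\alpha)$ for every $s\in[m]$ and $\alpha\in\{0,1\}^{J_s}$.

Seeds and selectors are *control points*. They have four *types*: left seeds, left selectors, right seeds and right selectors.

For a partial assignment $\sigma$ of bits to $[\ell]\times\{0,1\}$, and for $0\le j\le m$, define on either side
$$\mathrm{chain}(\sigma,j)=\{(r,\sigma|_{J_r}) : r\le j,\ J_r\subseteq\mathrm{dom}\,\sigma\}.$$
The class $\mathcal H$ has two kinds of hypotheses.

- A *main* hypothesis $h_{u,s}$ consists of the seed $u$, the selector $s$ and $\mathrm{chain}(u,s)$, all on the same side.
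- An *escape* hypothesis is $Q\cup\mathrm{chain}(\sigma,j)$. Here the chain is on either side, and $Q$ is a set of at most six control points, two of which have the same type.

The domain has size $N=2(2^{2\ell}+m+m2^\ell)\le4m^{16}$, and $\log|\mathcal H|=O(\ell)=O(\log N)$.

### 4.2 A Pooled Scheme

*Proof of Theorem 1(a).* Let $S$ be realizable. Call a point *positive* if it occurs in $S$ with label $1$, and *negative* if it occurs with label $0$. Call a control point *free* if it is not negative. Let $Q_S$ be the set of positive control points. Realizability gives $|Q_S|\le6$.

The positive cells lie in a common chain on one side. Let $\sigma_S$ be the union of their assignments, let $j_S$ be their largest index, and put $Z_S=\mathrm{chain}(\sigma_S,j_S)$ on that side. If there are no positive cells, put $Z_S=\emptyset$.

The set $Z_S$ contains the positive cells, and every chain containing these cells contains $Z_S$. Some hypothesis is consistent, so $Z_S$ contains no negative cell.

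**The learner.** It applies the first applicable rule.

1. If $Q_S$ contains two points of one type, output $Q_S\cup Z_S$.
2. If some type has two free points, take the first such type. Output its first two free points together with $Q_S\cup Z_S$.
3. Otherwise, output the first consistent main hypothesis.

Rules 1 and 2 give consistent escape hypotheses; in rule 2 we have $|Q_S|\le4$. In rule 3 no escape hypothesis is consistent, so a main one is. Each side then has at most one free seed and one free selector, leaving at most two candidates.

**The message.** Given $U$, let $R=S\setminus S_U$. The message contains:

- $Q_R$, $\sigma_R$, $j_R$, and the side of the positive cells of $R$;
- for each type, its first $|U|+2$ points that are free in $R$, or all of them if there are fewer;
- for each seed $u$ just listed, the least $r$ such that the cell $(r,u|_{J_r})$ on its side is negative in $R$, or $m+1$ if there is none.

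This takes $O(\ell(|U|+1))$ bits.

**The decoder.** The surviving dataset $S'$ consists of $R$ and the examples $S_{U\setminus I}$, which the decoder knows. So the first item determines $Q_{S'}$ and $Z_{S'}$.

The free points of $S'$ are those of $R$, less at most $|U|$ known points. So the second item determines the first two free points of each type, or all of them if there are fewer. This decides which rule applies, and gives the output under rules 1 and 2.

Under rule 3, a candidate $h_{u,s}$ is consistent exactly when it contains $Q_{S'}\cup Z_{S'}$ and its chain has no negative cell. Its seed is listed. So the third item decides whether $R$ has a negative cell in this chain, and $S_{U\setminus I}$ is checked directly. ∎

### 4.3 Lower Bound for Ticketed Schemes

A learner on realizable data might try to keep its old hypothesis after every deletion. The two sides prevent this. After a suitable deletion, the surviving examples do not reveal which side was consistent originally.

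*Proof of Theorem 1(b).* Fix a $\delta$-approximate scheme with space complexity $C$. We use datasets of distinct points, all labeled $0$ and listed in a fixed order. We treat such a dataset as a set. A hypothesis is consistent with it exactly when the two sets are disjoint.

Let $\xi$ assign an independent uniform bit to each cell of one side. Let $\Lambda(\xi)$ consist of all seeds, all selectors, and the cells on which $\xi$ is $0$. Let $\mu$ be the distribution of $\Lambda(\xi)\setminus h_{u,s}$ for independent uniform $\xi,u,s$.

**Fixing one side.** Draw $\Lambda_1,\Lambda_2$ independently from $\mu$, and place them on the left and right. Each type has exactly one free point. Hence exactly two hypotheses are consistent, one main hypothesis on each side.

$\mathsf{Learn}$ chooses one of the sides with probability at least $1/2$. The two cases are symmetric, so suppose it is the left. Fix a value of $\Lambda_2$ for which the left is chosen with probability at least $1/2$, over $\Lambda_1$ and the coins of $\mathsf{Learn}$.

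**The requests.** Let $S$ consist of $\Lambda(\xi)$ on the left and the fixed $\Lambda_2$ on the right. It is realized by a hypothesis on the right. Put $Y_s(u)=\xi(s,u|_{J_s})$.

To guess $Y_s(u)$, delete from the left side the seed $u$, the selector $s$, and those cells of $\mathrm{chain}(u,s-1)$ that are present. Guess $1$ exactly when the resulting hypothesis is the left $h_{u,s}$.

First suppose that this hypothesis is obtained by retraining, and take $u,s$ uniform.

- If $Y_s(u)=0$, the cell $(s,u|_{J_s})$ survives. Then $h_{u,s}$ is inconsistent, and the guess is correct.
- If $Y_s(u)=1$, the left survivors are $\Lambda(\xi)\setminus h_{u,s}$. This set does not depend on the bit $Y_s(u)$, so its conditional distribution is $\mu$. The guess is correct with probability at least $1/2$.

The average error is therefore at most $1/4$. With $\mathsf{Unlearn}$ in place of retraining, it is at most $1/4+\delta$.

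**Applying Lemma 3.** For a left point $z$, let $\tau(z)$ be its ticket under $\mathsf{Learn}(S)$, or $\bot$ if $z\notin S$. Let $T(u)=(\mathsf{aux},\tau(u))$. Let $a_1$ be constant, with $T_1$ the ticket of selector $1$. For $s\ge2$, let
$$a_s(u)=(s-1,\,u|_{J_{s-1}}),\qquad T_s(a)=(\tau(\text{selector }s),\,\tau(a)).$$
These variables have entropy at most $2C+1$. The variables named in assumption 3 determine the request above and all its tickets. So that assumption holds with $\varepsilon=1/4+\delta$.

Let $\Pi_s$ consist of the subcubes obtained by fixing the coordinates outside $J_s$. On such a subcube $\Sigma$, the bits $Y_s(u)$ are the $2^\ell$ distinct entries of $\xi$ with index $s$. This gives assumption 2. For $2\le r\le s$,
$$|a_r(\Sigma)|=2^{|J_{r-1}\cap J_s|}\le2^{3\ell/4}=|\Sigma|/m^2,$$
and the bound is trivial for $r=1$. This gives assumption 1. Therefore
$$2C+1\ \ge\ \big(1-\eta(\tfrac14+\delta)\big)\frac m2=\Omega(N^{1/16}).\qquad∎$$

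## 5 Labels for Linear Separators

In this section we prove Theorem 2. Users are now points, and helpers are halfspaces. We store the bits $Y_1(u),\dots,Y_m(u)$ at successively finer scales of one coordinate of the point $u$.

To read scale $s$, a halfspace must cancel the coarser scales at all the points it serves. So the earlier data must lie in a low-dimensional space on these points, while the new data must be independent. We first isolate an algebraic structure that achieves both, and then construct it.

### 5.1 From Ladders to Lower Bounds

Let $\Omega=\mathbb Z_p^L$ for an integer $p\ge2$, and let $\zeta=\exp(2\pi\sqrt{-1}/p)$. Each $\chi\in\Omega$ defines a character $u\mapsto\zeta^{\langle\chi,u\rangle}$.

**Definition 4.** A *ladder* of length $m$ and width $w$ in $\Omega$ consists of subgroups $V_s,W_s$ and subsets $E_s$, for $s\in[m]$, and a nonempty set $\Phi\subseteq\Omega$ of size at most $w$, such that:

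(i) $|V_r\cap W_s|\ge m^2$ whenever $r\le s$.

(ii) Every character of $W_s$ is defined by exactly one $\chi\in E_s$.

(iii) If $r<s$ and $\chi\in E_r$, then some $\phi\in\Phi$ satisfies $\langle\chi,v\rangle=\langle\phi,v\rangle$ for all $v\in V_s$.

**Lemma 5.** *If $\Omega$ has a ladder of length $m$ and width $w$, then every labeling scheme for $2|\Omega|$ points and halfspaces in $\mathbb R^{2w+1}$ uses at least $m/2$ bits.*

*Proof.* Take independent standard complex Gaussians $\gamma_{s,\chi}$, and define
$$z_s(u)=\mathrm{Re}\sum_{\chi\in E_s}\gamma_{s,\chi}\,\zeta^{\langle\chi,u\rangle},\qquad Y_s(u)=\mathbb 1\{z_s(u)>0\}.$$
Let $\Pi_s$ be the partition into cosets of $W_s$, and let $a_s(u)=u+V_s$.

For $\Sigma\in\Pi_s$ we have $|a_r(\Sigma)|=|\Sigma|/|V_r\cap W_s|$. So (i) gives assumption 1 of Lemma 3.

By (ii), the matrix $(\zeta^{\langle\chi,u\rangle})_{u\in\Sigma,\,\chi\in E_s}$ is a scalar multiple of a unitary matrix. Hence the values $z_s(u)$ for $u\in\Sigma$ are independent, centered, nondegenerate Gaussians. Different steps use different $\gamma$'s, so assumption 2 holds.

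It remains to realize the bits geometrically. Almost surely no $z_s(u)$ is zero. For such an outcome, choose $\theta>0$ so small that
$$\theta^s|z_s(u)|>\sum_{r>s}\theta^r|z_r(u)|\qquad\text{for all }u,s.\tag{2}$$
Map $u$ to the point
$$x(u)=\Big(\sum_{s=1}^m\theta^sz_s(u),\ \psi(u)\Big),\qquad \psi(u)=\big(\mathrm{Re}\,\zeta^{\langle\phi,u\rangle},\ \mathrm{Im}\,\zeta^{\langle\phi,u\rangle}\big)_{\phi\in\Phi}.$$

Fix $s$ and a coset $A=u_0+V_s$. For $r<s$ and $\chi\in E_r$, take $\phi$ as in (iii). Then
$$\zeta^{\langle\chi,u\rangle}=\zeta^{\langle\chi-\phi,u_0\rangle}\,\zeta^{\langle\phi,u\rangle}\qquad\text{for all }u\in A.$$
So there is a real linear form $\lambda_{s,A}$ with $\sum_{r<s}\theta^rz_r(u)=\lambda_{s,A}(\psi(u))$ for all $u\in A$. Define the halfspace
$$h_{s,A}(y_0,y)=\mathbb 1\{y_0-\lambda_{s,A}(y)>0\}.$$
At $x(u)$ with $u\in A$, the tested expression equals $\sum_{r\ge s}\theta^rz_r(u)$. By (2), $h_{s,A}(x(u))=Y_s(u)$.

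There are at most $|\Omega|$ points. Since $|V_s|\ge m^2$, there are also at most $|\Omega|$ halfspaces.

For each value of the array $(Y_s(u))_{s,u}$ that has positive probability, fix one such realization and label it. Let $T(u)$ be the label of $x(u)$, and let $T_s(A)$ be the label of $h_{s,A}$. Then $\mathsf{Dec}(T(u),T_s(a_s(u)))=Y_s(u)$. Lemma 3 applies with $\varepsilon=0$. ∎

### 5.2 Constructing Long Ladders

**Lemma 6.** *For all integers $k\ge4$ and $p\ge(2k)^8$, there is a ladder of length $p^{k^2}$ and width $(2k^3+1)^{k-1}$ in a group $\Omega=\mathbb Z_p^L$ with $\log(2|\Omega|)\le p^{4k}$.*

The steps will be the leaves of a tree of depth $k$. The subgroup $V_s$ comes from the path to $s$. The subgroup $W_s$ comes from $s$ and the left siblings of that path, much as in the Merkle-tree tickets of Ghazi et al.

If every node had its own coordinates, $\log|\Omega|$ would exceed the length of the ladder. Instead, nodes share coordinates through a hash of their prefixes. A few collisions can be absorbed by $\Phi$.

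Set
$$q=p^k,\qquad D=2k^2,\qquad \kappa=D(p-1).$$
The steps are the strings $s\in\{0,\dots,q-1\}^k$ in lexicographic order. Their number is $m=p^{k^2}$, and $p^D=m^2$.

A *position* is an integer $x\in[k\kappa]$, and its *level* is $\lceil x/\kappa\rceil$. Writing $t_+=\max(t,0)$, define
$$F_s(x)=\sum_{j=1}^{k-1}s_j\,(x-j\kappa)_+^k.$$
This is a nonnegative integer smaller than $M:=kq(k\kappa)^k$. At a position of level $i$, it depends only on $s_1,\dots,s_{i-1}$.

**Lemma 7.** *If $r$ and $s$ first differ in digit $i$, then $F_r(x)=F_s(x)$ for fewer than $k$ positions $x$ of level greater than $i$.*

*Proof.* We may assume $i<k$. Regard $G=F_r-F_s$ as a real function on $[x_0,\infty)$, where $x_0=i\kappa$. The functions $G,G',\dots,G^{(k-1)}$ are continuous and vanish at $x_0$. Away from the multiples of $\kappa$, $G^{(k)}$ is a step function with fewer than $k$ pieces.

The polynomials $(x-j\kappa)^k$ for $1\le j<k$ are linearly independent, by the Vandermonde determinant. Since $r_i\ne s_i$, the function $G$ does not vanish identically on any interval.

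Suppose that $G$ has $z\ge1$ zeros to the right of $x_0$. Together with $x_0$ they bound $z$ intervals, and $G'$ takes both signs on each. So $G'$ changes sign at least $z$ times.

Now let $g$ be continuous and piecewise polynomial, with $g(x_0)=0$ and with alternating signs at $y_0<\dots<y_z$. Its increments over $[x_0,y_0],[y_0,y_1],\dots,[y_{z-1},y_z]$ alternate in sign. So $g'$ also changes sign at least $z$ times.

Applying this to $G',\dots,G^{(k-1)}$ in turn shows that $G^{(k)}$ changes sign at least $z$ times. Hence $z<k$. ∎

*Proof of Lemma 6.* The coordinates of $\Omega$ are the triples $(x,y,e)$, where $x$ is a position, $0\le y<M$ and $0\le e<q$. Split each level into $D$ *bundles* of $p-1$ consecutive positions. Write $i(\beta)$ for the level of the bundle $\beta$.

For a step $s$, a bundle $\beta$, a digit $e$ and $0\le\nu\le p-1$, let $g_\nu(s,\beta,e)$ be the indicator vector of
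$$\{(x,F_s(x),e): x\text{ is one of the first }\nu\text{ positions of }\beta\}.$$
Write $g=g_{p-1}$. For fixed $s$, different pairs $(\beta,e)$ give disjoint supports. Let
$$\mathcal L_s=\{(\beta,e): e<s_{i(\beta)}\}\ \cup\ \{(\beta,s_k): i(\beta)=k\}.$$
Define
$$V_s=\mathrm{span}\{g(s,\beta,s_{i(\beta)}):\beta\text{ a bundle}\},\qquad W_s=\mathrm{span}\{g(s,\beta,e):(\beta,e)\in\mathcal L_s\},$$
$$E_s=\Big\{\sum_{(\beta,e)\in\mathcal L_s}g_{\nu(\beta,e)}(s,\beta,e)\ :\ \nu\in\{0,\dots,p-1\}^{\mathcal L_s}\Big\}.$$
Let $\phi_\beta$ be the indicator vector of all coordinates $(x,y,e)$ in which $x$ is the first position of $\beta$. Let $\Phi$ consist of all sums of fewer than $k$ vectors $\phi_\beta$, with repetitions allowed. There are $kD=2k^3$ bundles, so $|\Phi|\le(2k^3+1)^{k-1}$.

**Property (i).** Let $r\le s$. Let $i$ be their first differing digit, or $i=k$ if $r=s$. Then $F_r=F_s$ on level $i$, and $(\beta,r_i)\in\mathcal L_s$ for each bundle $\beta$ of that level. The corresponding $D$ generators of $V_r$ therefore lie in $W_s$. They span a subgroup of size $p^D=m^2$.

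**Property (ii).** The generators of $W_s$ are nonzero $0/1$ vectors with disjoint supports, so they form a basis over $\mathbb Z_p$. The member of $E_s$ indexed by $\nu$ has inner product $\nu(\beta,e)$ with $g(s,\beta,e)$. Thus every character of $W_s$ arises exactly once.

**Property (iii).** Let $r<s$ first differ in digit $i$, and let $\chi\in E_r$. This is a $0/1$ vector. Let $n_\beta$ be the number of coordinates its support shares with that of $g(s,\beta,s_{i(\beta)})$.

A shared coordinate at a position $x\in\beta$ of level $j$ requires both $F_r(x)=F_s(x)$ and $(\beta,s_j)\in\mathcal L_r$. The second condition fails for $j<i$, since then $s_j=r_j$ and $j<k$. It fails for $j=i$, since $s_i>r_i$. So $j>i$, and Lemma 7 gives $\sum_\beta n_\beta<k$.

Hence $\phi=\sum_\beta n_\beta\phi_\beta$ belongs to $\Phi$. Since $\langle\phi_\beta,g(s,\beta',e)\rangle=\mathbb 1\{\beta=\beta'\}$, the vectors $\chi$ and $\phi$ have the same inner product with every generator of $V_s$.

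**Size.** Using $k\kappa\le2k^3p$, the number of coordinates is
$$L=k\kappa Mq\le k(2k^3)^{k+1}\,p\,q^3.$$
For $k\ge4$ we have $2k(2k^3)^{k+1}\le(2k)^{4k}\le q^{1/2}$ and $p\log p\le p^2\le q^{1/2}$. Therefore $\log(2|\Omega|)\le2L\log p\le q^4=p^{4k}$. ∎

### 5.3 Proof of Theorem 2

Take $p=\lfloor(\log n)^{1/(4k)}\rfloor$, so that $p\ge(2k)^8$. The ladder of Lemma 6 has $2|\Omega|\le n$, and its width satisfies $2w+1\le(2k)^{3k}\le d$. By Lemma 5, the label length is at least
$$\frac{p^{k^2}}2\ \ge\ \frac{(p+1)^{k^2}}2\Big(1-\frac{k^2}{p+1}\Big)\ \ge\ \frac14(\log n)^{k/4}.\qquad∎$$

**Remark 8.** The halfspaces in Lemma 5 pass through the origin. Rescale the points and the normal vectors to length $1/\sqrt2$. A point then lies in a halfspace exactly when its distance from the normal vector is less than $1$. So the same lower bound holds for adjacency labels of intersection graphs of congruent open balls in $\mathbb R^d$.

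## 6 Future Directions

Theorem 1 rules out a characterization of ticketed unlearning by counting, but does not supply a replacement. A correct characterization must account for how coalitions overlap, as Lemma 3 does. We do not know whether entropy inequalities determine ticket size up to polynomial factors. We have also not optimized the exponent $1/16$, and the largest possible gap between pooled and ticketed schemes is open.

Theorem 2 concerns labels that determine predictions. It is not a lower bound on TiLU schemes for linear separators. Its exponent grows with the dimension, and we do not know whether a single fixed dimension already requires superpolylogarithmic labels.
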